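# Exact sparse recovery under the null space property at the cost of Gaussian elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding algorithms with feedback recover an $s$-sparse vector in $O(s)$ iterations, whatever the sizes of its entries, but their guarantees need restricted isometry conditions. Basis pursuit needs only the null space property, but the known operation counts for solving it depend on an accuracy or on a condition number. We show that the null space property alone gives exact recovery in a number of operations that depends on neither. For a fixed null space constant and an $M\times N$ matrix, a randomized multilevel scheme needs $\widetilde O(NM^{\omega-1})$ operations, where $\omega$ is an exponent of matrix multiplication. Up to logarithms, this is the cost of fast Gaussian elimination. With no assumption on the constant, a deterministic null space tuning scheme solves basis pursuit in strongly polynomial time for all $s$-sparse signals, on every matrix for which basis pursuit recovers them.

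## 1. Introduction

In compressive sensing, an $s$-sparse vector $x\in\mathbb R^N$ is to be found from
$$y=Ax,\tag{1.1}$$
where $A\in\mathbb R^{M\times N}$ has rank $M\le N$ and $1\le s\le N$. The standard convex method is basis pursuit,
$$\min\|z\|_1\quad\text{s.t.}\quad Az=y.\tag{1.2}$$
Every $s$-sparse $x$ is the unique solution of (1.2) if and only if, for some $\rho\in[0,1)$,
$$\|v_S\|_1\le\rho\|v_{S^c}\|_1\qquad\text{for all }v\in\ker A,\ |S|\le s.\tag{1.3}$$
This is the null space property (NSP) [3, Chapter 4].

Many solvers are available. Restarted first-order methods [4] and reweighted least squares [5] converge linearly under the NSP. The method of [6] takes nearly linear time under conditions of restricted isometry type. Interior point methods reach matrix multiplication time, or nearly linear time for very rectangular problems [7, 8]. All these counts contain a factor $\log(1/\epsilon)$. To identify the support, the accuracy $\epsilon$ must lie below the smallest nonzero entry of $x$, so the counts are not bounded in terms of $M$ and $N$. Exact methods in the line of Tardos [9–12] remove the dependence on $y$. They depend instead on condition measures of $A$, such as the circuit imbalance, which (1.3) does not bound.

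Greedy and thresholding algorithms behave differently. Under the restricted isometry property (RIP), CoSaMP, subspace pursuit, orthogonal matching pursuit and hard thresholding pursuit finish in $O(s)$ iterations [13–16]. Li, Liu and Mi [2] introduced null space tuning with hard thresholding and feedback (NST+HT+FB). Han, Li, Song and Wang [1] proved that it too finishes in $O(s)$ iterations, under a preconditioned RIP. These bounds do not depend on the signal. However, they amount to order $sMN$ operations, and the RIP is strictly stronger than the NSP even after a change of rows [17].

This article obtains signal-independent bounds under the NSP itself.

* For fixed $\rho$, exact recovery takes $\widetilde O(NM^{\omega-1})$ operations (Theorem 5.5). When $s$, $M$ and $N$ are proportional, this replaces a cubic bound under the RIP by $\widetilde O(N^\omega)$ under the NSP.
* With no bound on $1/(1-\rho)$, recovery is strongly polynomial (Theorem 6.2). The same holds for a single signal that has a dual certificate with inverse polynomial margin (Theorem 6.1).

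We know of no earlier polynomial bound in $M$ and $N$ alone under (1.3), even for $\rho=1/2$.

The key to the first result is Lemma 4.1. Each part of the support has its own robustness constant, and the squares of these constants over disjoint parts add up to at most the square of the global constant. A group of entries of comparable size can be found with a number of sampled rows proportional to its squared constant. Hence all scales together cost about as much as one.

Several tools are borrowed. The weights in Lemma 3.2 come from [18]. The sampled iteration adapts that of Clarkson, Hazan and Woodruff [19], with restarts as in [4]; see also [20]. Lemma 4.4 uses Maurey's argument in the form of Oliveira's transfer principle [21]. The schedule in Lemma 3.5 is of the type used in [22, 23]. Fixing one variable after each approximate solve is the strategy of [9].

The notation is as follows. The columns of $A$ are $a_j$, the coordinate vectors are $\mathbf e_j$, and $\dagger$ denotes the pseudoinverse. $P_T$ is the orthogonal projector onto $(\operatorname{im}A_T)^\perp$. $H_q$ keeps $q$ entries of largest magnitude, and $\sigma_q(x)=\|x-H_qx\|_1$. We count arithmetic operations and comparisons of real numbers. The randomized scheme may also take square roots and draw uniform random numbers. The exponent $\omega\in(2,3]$ is any number for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, for instance $2.38$. The symbol $\widetilde O$ hides fixed powers of the logarithms of $N$, of $1/(1-\rho)$ and of the constant $\tau$ below.

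## 2. The framework of the algorithms

### 2.1 The multilevel scheme

Call $A$ *normalized with constants* $(s,\rho,\tau)$ if $\|a_j\|_2\le1$ for all $j$ and
$$\|v_S\|_1\le\rho\|v_{S^c}\|_1+\tau\|Av\|_2\qquad\text{for all }v\in\mathbb R^N,\ |S|\le s.\tag{2.1}$$
Lemma 3.3 brings every NSP matrix into this form with $\tau^2=2M$. Lemma 4.1 shows that $\tau^2\ge s\ge1$. Put
$$\theta=\frac{1-\rho}4,\qquad \Gamma=\frac\tau{2\theta},\qquad \Lambda=\frac{10^4\tau^4}{\theta^2},\qquad J=\lceil3\log_2\Lambda\rceil,$$
so that $8\Gamma s\le\Lambda$. Let $k_0$ be the power of two in $[2\tau^2,4\tau^2)$.

**Runs.** Given $B\in\mathbb R^{m\times N}$, $b\in\mathbb R^m$ and $\lambda\ge1$, let
$$F(z)=\|z\|_1+\lambda\|b-Bz\|_2 .$$
A *run* has a centre $u$, a radius $R>0$ and a length $n$. Let $d_1,\dots,d_{2N}$ be the vectors $\pm\mathbf e_j$, and let $\eta=n^{-1/2}$. Start with the uniform distribution $p^1$ on $\{1,\dots,2N\}$ and with $w^1=0\in\mathbb R^m$. At time $t$, draw $j$ from $p^t$, draw a row index $i$ with probability $(w_i^t)^2/\|w^t\|_2^2$, and set
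$$\begin{aligned}
z^t&=u+R\textstyle\sum_lp_l^td_l,\\
h^t&=(b-Bu)/R-Bd_j,\\
g^t&=\lambda^{-1}\operatorname{sgn}(z^t)-(\|w^t\|_2^2/w_i^t)\,B^*\mathbf e_i,\\
p_l^{t+1}&\propto p_l^t\big(1-\eta\langle g^t,d_l\rangle+\eta^2\langle g^t,d_l\rangle^2\big),\\
w^{t+1}&=(w^t+\eta h^t)/\max\{1,\|w^t+\eta h^t\|_2\}.
\end{aligned}$$
The row term is omitted when $w^t=0$. The output is $\bar z=\frac1n\sum_{t=1}^nz^t$. Each iteration reads one row and one column of $B$ and costs $O(N+m)$.

**Solve**$(B,b,\lambda,q,u^0,R)$. For $i=0,\dots,J-1$, perform a run with centre $u^i$, radius $R_i=2^{-i}R$ and length
$$n=\big\lceil\big(80J\lambda(\ln(2N)+16)/\theta\big)^2\big\rceil,$$
and put $u^{i+1}=H_q\bar z$. Return $u^J$. If $R=0$, return $u^0$.

The scheme maintains a set $T$, initially empty, and a working pair $(B,b)$ that represents $(P_TA,P_Ty)$. Applying $P_T$ is the feedback: it refits the coefficients on $T$ by least squares.

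**Step**$(k)$. Let $q=\min\{k,s-|T|\}$. Call Solve$(B,b,4\sqrt k,q,0,4\Gamma\|b\|_2)$ independently $\lceil\log_{10}(40k_0)\rceil$ times. Keep the output $z$ with the least residual $\kappa=\|b-Bz\|_2$. Add to $T$ every $j$ with $|z_j|>4\Gamma\kappa$.

**Cycle**$(k)$. Perform Cycle$(k/2)$, Step$(k)$ and Cycle$(k/2)$, in this order. The two subcalls are omitted when $k=1$.

The *multilevel scheme* performs Cycle$(k_0)$, computes the least-squares solution $u$ of $Au=y$ supported on $T$, and returns
$$\hat x=\operatorname{Solve}\big(A,\,y,\,2\tau,\,s,\,u,\,2\Gamma\|y-Au\|_2\big).$$
It has two versions.

* In the *direct version*, $(B,b)=(P_TA,P_Ty)$, and $B$ is never formed.
* In the *compressed version*, each call of Cycle stores its own pair, and the top call starts from $(A,y)$. A subcall receives $(\Phi B,\Phi b)$, where $\Phi$ is a fresh scaled random sign matrix whose size is fixed in Lemma 5.1. After its first subcall, and again after its own step, a call projects $B$ and $b$ onto $(\operatorname{im}B_U)^\perp$, where $U$ is the set of indices just added. If $B_U$ is not injective, the scheme stops and returns $0$.

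### 2.2 The deterministic scheme

This scheme has a parameter $\delta\in(0,1]$ and allows $A$ to have any rank. It maintains a set $T$, initially empty, and signs $\varepsilon_T$. While $b=P_Ty\ne0$, it forms
$$B=P_TA_{T^c},\qquad \mathbb P=I-B^\dagger B,\qquad z^0=B^\dagger b,\qquad c^0=A_{T^c}^*(A_T^*)^\dagger\varepsilon_T,$$
with $c^0=0$ for empty $T$. Let $\mu=\|z^0\|_1$, $\eta=\delta\mu/(10N^2)$ and $n=\lceil160N^4/\delta^4\rceil$. For every $j\notin T$ and $\varepsilon=\pm1$, it performs the null space tuning iteration
$$z^{t+1}=z^t-\eta\,\mathbb P\big(\operatorname{sgn}(z^t)-c^0-\delta\varepsilon\mathbf e_j\big)\tag{2.2}$$
and gives the pair $(j,\varepsilon)$ the score
$$\min_{0\le t<n}\big(\|z^t\|_1-\langle c^0,z^t\rangle-\delta\varepsilon z_j^t\big).$$
A pair of lowest score is appended to $(T,\varepsilon_T)$. When $P_Ty=0$, the scheme returns $A_T^\dagger y$, extended by zeros. For every $y\in\operatorname{im}A$ it stops within $N$ rounds and returns a solution of $Az=y$.

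## 3. Preliminary results

**Lemma 3.1.** (i) If $\|v_K\|_1\le\rho\|v_{K^c}\|_1+t$ with $t\ge0$, then
$$2\theta\|v\|_1\le\|v_{K^c}\|_1-\|v_K\|_1+2t.$$
(ii) Under (2.1), every $v$ satisfies $\|v\|_1\le\Gamma\|Av\|_2+\sigma_{2s}(v)/(2\theta)$.

*Proof.* For (i), multiply the hypothesis by $2/(1+\rho)$, rearrange, and use $(1-\rho)/(1+\rho)\ge2\theta$.

For (ii), write (2.1) as $(1+\rho)\|v_S\|_1\le\rho\|v\|_1+\tau\|Av\|_2$. Apply it to two disjoint sets of size at most $s$ that cover the $2s$ largest entries. Adding gives $(1-\rho)\|v\|_1\le2\tau\|Av\|_2+2\sigma_{2s}(v)$. ∎

**Lemma 3.2** ([18, Lemmas 3.1 and 3.5]). Let $A$ have rank $M$ and no zero column. Put
$$w_j^{(1)}=M/N,\qquad w_j^{(i+1)}=w_j^{(i)}\,a_j^*\big(A\operatorname{diag}(w^{(i)})A^*\big)^{-1}a_j .$$
Let $w$ be the mean of $w^{(1)},\dots,w^{(n)}$ and $W=\operatorname{diag}(w)$. Then $\sum_jw_j=M$, and $a_j^*(AWA^*)^{-1}a_j\le(N/M)^{1/n}$ for all $j$.

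**Lemma 3.3.** Suppose (1.3) holds. In $\widetilde O(NM^{\omega-1})$ operations one can compute an invertible $G$ and the product $GA$ such that $GA$ is normalized with constants $(s,\rho,\sqrt{2M})$.

*Proof.* By (1.3), no column vanishes. Take $n=1+\lceil\log_2(N/M)\rceil$ in Lemma 3.2, and find $G$ with $G^*G=(2AWA^*)^{-1}$ by Cholesky factorization. Each stage costs $O(NM^{\omega-1})$, and $\|Ga_j\|_2\le1$.

Given $v$, let $h=WA^*(AWA^*)^{-1}Av$, so that $v-h\in\ker A$. By the Cauchy–Schwarz inequality,
$$\|h\|_1\le\sqrt M\,(h^*W^{-1}h)^{1/2}=\sqrt{2M}\,\|GAv\|_2 .$$
Applying (1.3) to $v-h$ gives $\|v_S\|_1\le\rho\|v_{S^c}\|_1+\|h\|_1$. ∎

**Lemma 3.4** (see [3, Section 9.1]). There is an absolute constant $C$ with the following property. Let $\alpha,\beta\in(0,1)$, and fix a subspace of dimension $d$. A suitably scaled random sign matrix $\Phi$ with at least $C\alpha^{-2}(d+\ln(2/\beta))$ rows satisfies $(1-\alpha)\|u\|_2\le\|\Phi u\|_2\le\|u\|_2$ on that subspace, with probability at least $1-\beta$.

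**Lemma 3.5.** Let $k$ be a power of two, and let $t_1,\dots,t_n\ge1$ have sum at most $k$. Then the steps of Cycle$(k)$ contain a subsequence Step$(k_1),\dots,$ Step$(k_n)$ with $k_i\ge t_i$.

*Proof.* Use induction on $k$. The case $k=1$ is clear. If the sum is at most $k/2$, use the first subcall. Otherwise, assign Step$(k)$ to the first term at which the partial sum exceeds $k/2$. The earlier terms and the later terms each have sum at most $k/2$, so the two subcalls serve them. ∎

Note that Cycle$(k)$ has $2k-1$ steps, whose parameters add up to $k(1+\log_2k)$.

## 4. Related preliminaries

In this section $A$ is normalized. Fix $S$ with $|S|\le s$. For $K\subseteq S$, let $\tau(K)\le\tau$ be the least nonnegative number such that
$$\|v_K\|_1\le\rho\|v_{S^c}\|_1+\tau(K)\|Av\|_2\qquad\text{for all }v.$$

**Lemma 4.1.** One has $|K|\le\tau(K)^2$. If $K_1,\dots,K_n$ are disjoint nonempty subsets of $S$, then
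$$\sum_i\tau(K_i)^2\le\tau^2 .$$

*Proof.* Let $v$ have independent random signs on $K$ and vanish elsewhere. Then $|K|\le\tau(K)\,\mathbb E\|Av\|_2\le\tau(K)\sqrt{|K|}$, which is the first claim.

For the second, take $0<t_i<\tau(K_i)$. There are vectors $v^i$ with
$$\|v^i_{K_i}\|_1-\rho\|v^i_{S^c}\|_1>t_i\|Av^i\|_2 .$$
By (2.1), $Av^i\neq0$, so we may scale to $\|Av^i\|_2=t_i$. Put $v=\sum_i\varepsilon_iv^i$ with independent random signs. For $j\in K_i$ we have $\mathbb E|v_j|\ge|\mathbb E\,\varepsilon_iv_j|=|v_j^i|$. Also $\|v_{S^c}\|_1\le\sum_i\|v^i_{S^c}\|_1$. Therefore
$$\sum_it_i^2\le\mathbb E\big(\|v_S\|_1-\rho\|v_{S^c}\|_1\big)\le\tau\,\mathbb E\|Av\|_2\le\tau\Big(\sum_it_i^2\Big)^{1/2}.$$
Let $t_i$ tend to $\tau(K_i)$. ∎

**Lemma 4.2.** Suppose the columns of $B$ have norm at most $1$ and $\|b-Bu\|_2\le2R$. Let $Z=\{z:\|z-u\|_1\le R\}$. The output $\bar z\in Z$ of a run satisfies
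$$\mathbb EF(\bar z)-\min_ZF\le\lambda R\,\frac{\ln(2N)+16}{\sqrt n}.$$

*Proof.* Write $\mathbb E_t$ for expectation given the draws before time $t$. Put $\mathcal L(z,w)=\|z\|_1+\lambda\langle w,b-Bz\rangle$. The definitions give
$$\mathbb E_th^t=(b-Bz^t)/R,\qquad\|h^t\|_2\le3,\qquad\mathbb E_t\langle g^t,d_l\rangle^2\le4,$$
and $\lambda\mathbb E_tg^t=\operatorname{sgn}(z^t)-\lambda B^*w^t$ is a subgradient of $\mathcal L(\cdot,w^t)$ at $z^t$.

Let $z^\circ=u+R\sum_lp_l^\circ d_l$ minimize $F$ on $Z$, where $p^\circ$ is a probability vector. Take logarithms in $p_l^{n+1}\le1$. Use $\ln(1+a+a^2)\ge a-a^2$, valid for all real $a$, for the update factors, and $\ln a\le a-1$ for the normalizing constants. Averaging over $p^\circ$ gives
$$\frac1R\sum_t\langle g^t,z^t-z^\circ\rangle\le\frac{\ln(2N)}\eta+\eta\sum_{t,l}(p_l^t+p_l^\circ)\langle g^t,d_l\rangle^2 .$$
Since $\mathcal L(z^\circ,w^t)\le F(z^\circ)$, taking expectations yields
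$$\mathbb E\sum_t\mathcal L(z^t,w^t)\le nF(z^\circ)+\lambda R(\ln(2N)+8)\sqrt n.\tag{4.1}$$

For every unit vector $w$,
$$\|w^{t+1}-w\|_2^2\le\|w^t-w\|_2^2-2\eta\langle h^t,w-w^t\rangle+9\eta^2 .$$
Summing and maximizing over $w$ gives $\|\sum_th^t\|_2\le\sum_t\langle h^t,w^t\rangle+5\sqrt n$. Martingale differences are orthogonal, so $\mathbb E\|\sum_t(h^t-\mathbb E_th^t)\|_2\le3\sqrt n$. Hence
$$n\,\mathbb E\|b-B\bar z\|_2\le\mathbb E\sum_t\langle w^t,b-Bz^t\rangle+8R\sqrt n .$$
Combine this with $n\|\bar z\|_1\le\sum_t\|z^t\|_1$ and (4.1). ∎

In the direct version every $w^t$ lies in $\operatorname{im}P_T$, so $B^*w^t=A^*w^t$. We therefore use a row of $A$ in place of a row of $B$. The proof is unchanged, and an iteration costs $O(N+Ms)$ given an orthonormal basis of $\operatorname{im}A_T$.

**Lemma 4.3.** Let the columns of $B$ have norm at most $1$, and let $u^0$ be $q$-sparse. Then Solve always satisfies $\|u^J-u^0\|_1\le4R$. Suppose further that $|K|\le q$ and
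$$\theta\|v\|_1\le\|v_{K^c}\|_1-\|v_K\|_1+\lambda\|Bv\|_2\qquad\text{for all }v.\tag{4.2}$$
Let $\|u^0-\xi\|_1\le R$ and $\nu=\|\xi_{K^c}\|_1+\lambda\|b-B\xi\|_2$. Then, with probability at least $9/10$,
$$\|u^J-\xi\|_1\le\max\{\Lambda^{-3}R,\ 100\nu/\theta\}.$$

*Proof.* Since $u^i$ is $q$-sparse, $\|H_q\bar z-\bar z\|_1\le\|u^i-\bar z\|_1\le R_i$. Thus $\|u^{i+1}-u^i\|_1\le2R_i$, and $\|u^J-u^i\|_1\le4R_i$ for every $i$.

By (4.2) and the triangle inequality,
$$F(z)-F(\xi)\ge\theta\|z-\xi\|_1-2\nu .$$
Suppose $\|u^i-\xi\|_1\le R_i$ and $R_i\ge20\nu/\theta$. Then $\|b-Bu^i\|_2\le\nu+R_i\le2R_i$. Lemma 4.2 and Markov's inequality give $F(\bar z)\le F(\xi)+\theta R_i/8$, except with probability $1/(10J)$. Outside this event,
$$\|u^{i+1}-\xi\|_1\le2\|\bar z-\xi\|_1+\|\xi_{K^c}\|_1\le R_i/4+5\nu/\theta\le R_{i+1}.$$
With probability at least $9/10$, this induction continues until $i=J$ or $R_i<20\nu/\theta$. In the first case the error is at most $2^{-J}R\le\Lambda^{-3}R$. In the second it is at most $5R_i\le100\nu/\theta$. ∎

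Put $D_0=\lceil17/\theta^2\rceil$. Call $(B,b)$ *$k$-faithful at $T$* if
$$\tfrac12\|P_T(Av-ty)\|_2\le\|Bv-tb\|_2\le\|P_T(Av-ty)\|_2\tag{4.3}$$
for all real $t$ and all $D_0k$-sparse $v$. The columns of $B$ then have norm at most $1$.

**Lemma 4.4.** Let $T,Q\subseteq S$ and $\tau(Q)^2\le k$. If $(B,b)$ is $k$-faithful at $T$, then (4.2) holds with $K=Q\setminus T$ and $\lambda=4\sqrt k$.

*Proof.* Given $v$, change its entries on $T$ to obtain $v'$ with $Av'=P_TAv$. The definition of $\tau(Q)$, applied to $v'$, gives $\|v_K\|_1\le\rho\|v_{K^c}\|_1+\sqrt k\|P_TAv\|_2$. By Lemma 3.1(i),
$$2\theta\|v\|_1\le\|v_{K^c}\|_1-\|v_K\|_1+2\sqrt k\,\|P_TAv\|_2.\tag{4.4}$$

Normalize $\|v\|_1=1$, and let $d=D_0k$ and $E=B^*B-\frac14A^*P_TA$. Let $\tilde v$ be the mean of $d$ independent vectors, each equal to $\operatorname{sgn}(v_j)\mathbf e_j$ with probability $|v_j|$. By (4.3) and $E_{jj}\le1$,
$$0\le\mathbb E\,\tilde v^*E\tilde v\le(1-1/d)\,v^*Ev+1/d .$$
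Hence $\|P_TAv\|_2\le2\|Bv\|_2+2/\sqrt{d-1}$. Insert this in (4.4) and use $4\sqrt{k/(d-1)}\le\theta$. ∎

## 5. The number of operations of the multilevel scheme

### 5.1 Recovery with a normalized matrix

The pairs of the direct version are always faithful. The next lemma treats the compressed version.

**Lemma 5.1.** The matrices $\Phi$ drawn by a call of Cycle$(k)$ can be given $\widetilde O(k/\theta^2)$ rows so that the following holds with probability at least $19/20$. The scheme does not stop early, and every Step$(k)$ uses a pair that is $k$-faithful at the current $T$.

*Proof.* Let $r=1+\log_2k_0$ and $D=2(D_0+r)$. We maintain the following invariant. On entry to Cycle$(k)$, inequality (4.3) holds for all $Dk$-sparse $v$, with $1/2$ replaced by
$$(1-1/(2r))^{\log_2(k_0/k)}\ge1/2 .$$
This is trivial for the top call.

During the call, the set $U$ of indices added so far has size at most $kr$. Projecting $Bv-tb$ onto $(\operatorname{im}B_U)^\perp$ replaces its norm by the minimum of $\|B(v+w)-tb\|_2$ over $w$ supported on $U$. The same minimization takes $\|P_T(Av-ty)\|_2$ to $\|P_{T\cup U}(Av-ty)\|_2$. So the inequalities persist, with the same constants, for all $(Dk/2)$-sparse $v$. This gives faithfulness. Moreover, $|T\cup U|\le s$ by the choice of $q$. Lemma 3.1(ii) and the invariant then show that the columns being projected out are independent.

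To pass the invariant to a subcall, $\Phi$ must satisfy the conclusion of Lemma 3.4, with $\alpha=1/(2r)$, on at most $N^{Dk/2}$ subspaces of dimension at most $Dk/2+1$. These subspaces are fixed before $\Phi$ is drawn. Thus $O(r^2Dk\log(2Nk_0))$ rows give failure probability at most $1/(40k_0)$. Fewer than $2k_0$ matrices are drawn. ∎

Let $x^\star$ minimize $\|y-Az\|_2$ over $s$-sparse $z$. From now on in this subsection,
$$S=\operatorname{supp}x^\star,\qquad \Delta=\|y-Ax^\star\|_2 .$$

**Lemma 5.2.** Suppose Step$(k)$ uses a $k$-faithful pair. Then $\|x^\star_{T^c}\|_1\le4\Gamma\|b\|_2$. The step adds only indices of $S$, and it adds every $j\notin T$ with $|x_j^\star|>8\Gamma\kappa$.

*Proof.* Let $z$ be $q$-sparse. Change its entries on $T$ to obtain $z'$ with $y-Az'=P_T(y-Az)$. Since $z'$ is $s$-sparse, $\Delta\le\|y-Az'\|_2$. Lemma 3.1(ii) and (4.3) give
$$\|(z-x^\star)_{T^c}\|_1\le\|z'-x^\star\|_1\le2\Gamma\|P_T(y-Az)\|_2\le4\Gamma\|b-Bz\|_2 .$$
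Apply this to $z=0$ and to the vector kept by the step. ∎

Divide $S$ into classes by magnitude:
$$S_i=\{j:\Lambda^i\le|x_j^\star|<\Lambda^{i+1}\},\qquad Q_i=S_i\cup S_{i-1}\qquad(i\in\mathbb Z).$$

**Lemma 5.3.** Suppose that $T\subseteq S$ contains every $S_l$ with $l>i$, that $\Delta\le\Lambda^{i-1}$, and that $\tau(Q_i)^2\le k\le k_0$. If Step$(k)$ uses a $k$-faithful pair, then afterwards $S_i\subseteq T$, with probability at least $1-1/(40k_0)$.

*Proof.* Put $K=Q_i\setminus T$ and $\xi=x_K^\star$. Lemma 4.1 gives $|K|\le k$, and clearly $|K|\le s-|T|$. Thus $|K|\le q$. Lemma 4.4 gives (4.2), and Lemma 5.2 gives $\|\xi\|_1\le R=4\Gamma\|b\|_2$.

The entries of $x^\star$ outside $T$ are smaller than $\Lambda^{i+1}$ in magnitude, and those outside $T\cup K$ are smaller than $\Lambda^{i-1}$. By (4.3),
$$\|b\|_2\le2s\Lambda^{i+1},\qquad\|b-B\xi\|_2\le2s\Lambda^{i-1}.$$
So $\Lambda^{-3}R\le\Lambda^{i-1}$ and $\nu\le2\lambda s\Lambda^{i-1}$ in Lemma 4.3. With probability at least $9/10$, a single call of Solve therefore returns $z$ with $\|z-\xi\|_1\le200\lambda s\Lambda^{i-1}/\theta$.

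With the stated probability at least one call does so, and then $\kappa\le202\lambda s\Lambda^{i-1}/\theta$. Since $\lambda\le8\tau$ and $s\le\tau^2$,
$$8\Gamma\kappa\le6464\,\tau^4\theta^{-2}\Lambda^{i-1}<\Lambda^i .$$
Lemma 5.2 completes the proof. ∎

**Theorem 5.4.** Let $A$ be normalized with constants $(s,\rho,\tau)$, and let $y=Ax+e$ for arbitrary $x$ and $e$. Either version of the multilevel scheme returns an $s$-sparse $\hat x$ that satisfies, with probability at least $4/5$,
$$\|x-\hat x\|_1\le\frac{400}{1-\rho}\big(\sigma_s(x)+2\tau\|e\|_2\big).$$
The direct version uses $\widetilde O(\theta^{-2}\tau^2(N+Ms))$ operations. If $\tau^2=2M$, the compressed version uses $\widetilde O(\theta^{-2\omega}NM^{\omega-1})$ operations.

*Proof.* **The cycle.** List, in decreasing order, the indices $i$ with $S_i\ne\emptyset$ and $\Lambda^{i-1}\ge\Delta$. The sets $Q_i$ with even $i$ are disjoint, and so are those with odd $i$. Lemma 4.1 gives
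$$\tau(Q_i)^2\ge1,\qquad\sum_i\tau(Q_i)^2\le2\tau^2\le k_0 .$$
By Lemma 3.5, the listed indices can be matched, in order, to steps whose parameters are at least $\tau(Q_i)^2$. By Lemma 5.2, $T\subseteq S$ as long as the pairs are faithful. Apply Lemma 5.3 successively to the matched steps. Together with Lemma 5.1, this shows that with probability at least $9/10$ the final $T$ contains every listed class. Any remaining nonzero entry of $x^\star$ has magnitude below $\Lambda^2\Delta$. Hence
$$\|y-Au\|_2\le2s\Lambda^2\Delta.\tag{5.1}$$

**The last call of Solve.** Let $K$ index $s$ largest entries of $x$, and put $\nu=\sigma_s(x)+2\tau\|e\|_2$ and $R=2\Gamma\|y-Au\|_2$. Since $\Delta\le\|y-Ax_K\|_2\le\nu$, inequality (5.1) gives $R\le\Lambda^3\nu$. Lemma 3.1(ii) gives
$$\|u-x\|_1\le R/2+\nu/(2\theta),$$
and Lemma 3.1(i) gives (4.2) for $B=A$ and $\lambda=2\tau$.

If $R\ge\nu/\theta$, Lemma 4.3 applies with $\xi=x$. It gives $\|\hat x-x\|_1\le100\nu/\theta$ with probability at least $9/10$. If $R<\nu/\theta$, then $\|\hat x-x\|_1\le4R+\|u-x\|_1\le5\nu/\theta$. This proves the error bound.

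**The cost.** Step$(k)$ performs $\widetilde O(k/\theta^2)$ sampled iterations. The whole scheme therefore performs $\widetilde O(\tau^2/\theta^2)$ of them. In the direct version each costs $O(N+Ms)$. Maintaining the orthonormal basis and computing $u$ cost $O(Ms^2)$ in all, which is covered because $s\le\tau^2$.

In the compressed version $4M\le k_0<8M$. A call of Cycle$(k)$ handles matrices with at most $m=\widetilde O(k/\theta^2)$ rows. Its projections and its products with $\Phi$ cost
$$O\big((N+m)m^{\omega-1}\big)=\widetilde O\big(\theta^{-2\omega}Nk^{\omega-1}\big),$$
and its own step costs $\widetilde O(\theta^{-4}Nk)$. There are $k_0/k$ such calls. Summing over the powers of two $k\le k_0$ gives the stated bound. That bound also covers the computation of $u$ and the last call of Solve. ∎

### 5.2 Uniform sparse recovery

**Theorem 5.5.** Let $A\in\mathbb R^{M\times N}$ have rank $M$ and satisfy the NSP (1.3). Given $A$, $s$, $\rho$ and $y=Ax$, a randomized algorithm using
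$$\widetilde O\big((1-\rho)^{-2\omega}NM^{\omega-1}\big)$$
operations returns an $s$-sparse $\hat x$ that satisfies, with probability at least $4/5$,
$$\|x-\hat x\|_1\le\frac{400}{1-\rho}\,\sigma_s(x).$$
In particular, $\hat x=x$ with this probability if $x$ is $s$-sparse.

Alternatively, after $\widetilde O(NM^{\omega-1})$ operations that do not involve $y$, the same guarantee costs $\widetilde O\big((1-\rho)^{-2}(MN+M^2s)\big)$ operations per signal.

*Proof.* Apply Lemma 3.3, and then Theorem 5.4 to $GA$ and $Gy$. ∎

**Remark 5.6.** For $s$-sparse $x$, success is equivalent to $A\hat x=y$. Repetition thus gives an algorithm that never errs and has the same expected cost. Every invertible square matrix satisfies (1.3) with $s=N$ and $\rho=0$. So a smaller exponent in the range $N=O(M)$ would also lower the exponent of solving a general linear system.

**Remark 5.7.** The convergence condition of [1] is $\delta_{2s}^2+2\gamma_{3s}^2<1$. Here $\delta_{2s}$ is the RIP constant, and $\gamma_t$ is the largest norm of a principal submatrix of order at most $t$ of the projector onto $\ker A$. This condition implies (1.3) with $\rho=1/2$, so Theorem 5.5 covers all those matrices.

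Indeed, let $0\ne v\in\ker A$, and let $S$ and $V$ index its $s$ and $3s$ largest entries. Then $\|v_V\|_2^2\le\gamma_{3s}\|v\|_2^2$, so $\|v_{V^c}\|_2^2\ge0.4\|v_V\|_2^2$. Let $\alpha=\|v_S\|_1/s$, and let $\beta>0$ be the least magnitude on $V$. Then
$$\|v_{S^c}\|_1\ge2s\beta+0.4\,s(\alpha^2+2\beta^2)/\beta\ge2s\alpha .$$

Taking the trace of the projector gives $\gamma_1\ge1-M/N$, so the condition of [1] forces $M>(1-1/\sqrt2)N$. In contrast, Gaussian matrices with $M\ge Cs\ln(eN/s)$ satisfy (1.3) with $\rho=1/2$, with high probability [3, Chapter 9].

## 6. The number of operations of the deterministic scheme

### 6.1 Specific signals recovery

Let $S=\operatorname{supp}x$. A *dual certificate with margin $\delta$* is a vector $c=A^*w$ with $c_S=\operatorname{sgn}(x_S)$ and $\|c_{S^c}\|_\infty\le1-\delta$. The vector $x$ is the unique solution of (1.2) exactly when $A_S$ is injective and such a certificate exists for some $\delta>0$ [3, Theorem 4.30].

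**Theorem 6.1.** Suppose $A_S$ is injective and $x$ has a dual certificate with margin $\delta$. Given only $A$, $y=Ax$ and $\delta$, the deterministic scheme returns $x$ in $O(N^8\delta^{-4})$ operations. For rational input, all numbers computed have polynomial bit length.

*Proof.* We show by induction that $T\subseteq S$ and $\varepsilon_T=\operatorname{sgn}(x_T)$. Suppose this holds and $b\ne0$. Put $\xi=x_{T^c}$, so that $B\xi=b$. Every iterate of (2.2) also solves $Bz=b$.

Let $w^0=(A_T^*)^\dagger\varepsilon_T$. Then $A_T^*(w^0-w)=0$, so $c^0-c_{T^c}=B^*(w^0-w)$. Replacing $c^0$ by $c_{T^c}$ therefore leaves the iterates unchanged and shifts all scores by the same constant. We may thus compute the scores with the functions
$$\phi_{j,\varepsilon}(z)=\|z\|_1-\langle c_{T^c}+\delta\varepsilon\mathbf e_j,\,z\rangle .$$
Unless $j\in S$ and $\varepsilon=\operatorname{sgn}(x_j)$, we have $\|c_{T^c}+\delta\varepsilon\mathbf e_j\|_\infty\le1$, and the score is nonnegative. It remains to find one pair with a negative score.

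Let $j$ index a largest entry of $\xi$, and let $\phi=\phi_{j,\operatorname{sgn}(x_j)}$. The point $z^0$ is the orthogonal projection of $\xi$ onto $(\ker B)^\perp$. Hence
$$\|\xi-z^0\|_2\le\|\xi\|_2,\qquad\mu\le\sqrt N\|z^0\|_2\le N\|\xi\|_\infty .$$
Also $\phi(z^0)\le3\mu$ and $\phi(\xi)=-\delta\|\xi\|_\infty$. Put
$$\alpha=\min\Big\{1,\frac{4\mu}{\delta\|\xi\|_\infty}\Big\},\qquad\zeta=z^0+\alpha(\xi-z^0).$$
If $\alpha=1$, then $\phi(\zeta)\le-\delta\mu/N$. Otherwise convexity gives $\phi(\zeta)\le3\mu-4\mu\le-\delta\mu/N$. In both cases $\|\zeta-z^0\|_2\le4\sqrt N\mu/\delta$.

The subgradients of $\phi$ have norm at most $3\sqrt N$, and $z^t-\zeta\in\ker B$. Thus
$$\|z^{t+1}-\zeta\|_2^2\le\|z^t-\zeta\|_2^2-2\eta\big(\phi(z^t)-\phi(\zeta)\big)+9N\eta^2 .$$
Summing over $t$ gives
$$\min_{t<n}\phi(z^t)\le-\frac{\delta\mu}N+\frac{8N\mu^2}{\delta^2\eta n}+\frac{9N\eta}2\le\Big(-1+\frac12+\frac9{20}\Big)\frac{\delta\mu}N<0 .$$
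This completes the induction. When the scheme stops, $T\subseteq S$ and $y\in\operatorname{im}A_T$. Since $A_S$ is injective, the output is $x$.

There are at most $N$ rounds, each with at most $2Nn$ iterations of cost $O(N^2)$. In each round, $\mathbb P$, $z^0$, $c^0$ and $\eta$ are computed afresh from the input by a bounded number of Gaussian eliminations and matrix products. These are strongly polynomial [24, Section 1.4]. Each iterate equals $z^0-\eta\mathbb P(g-tc^0-t\delta\varepsilon\mathbf e_j)$ for an integer vector $g$ with $\|g\|_\infty\le t$. So the bit lengths remain polynomial. ∎

### 6.2 Uniform sparse recovery

The constant in (1.3) may be arbitrarily close to $1$. The next proof shows that eliminating one correct column creates a margin that depends only on $N$.

**Theorem 6.2.** There is a deterministic strongly polynomial algorithm with the following property. If basis pursuit with the matrix $A$ recovers every $s$-sparse vector, then the algorithm computes every $s$-sparse $x$ from $A$ and $Ax$. It needs neither $s$ nor $\rho$.

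*Proof.* For each $j$, apply the deterministic scheme with $\delta=1/N$ to
$$A'=P_{\{j\}}A_{\{j\}^c},\qquad y'=P_{\{j\}}y .$$
Extend its output by a $j$th coordinate to a solution of $Az=y$. Return the solution of least $\ell_1$ norm among these $N$. This takes $O(N^{13})$ operations on numbers of polynomial bit length. Since $x$ is the unique solution of (1.2), it suffices to show that $x$ is among the candidates. This is clear if $x=0$ or $\ker A=\{0\}$.

Otherwise, take $j\in S=\operatorname{supp}x$ and put $S'=S\setminus\{j\}$. By (1.3), $S^c$ is nonempty. Given $v\in\ker A$, let $i\in S^c$ maximize $|v_i|$. Applying (1.3) to $S$ and to $S'\cup\{i\}$ gives
$$\|v_{S'}\|_1+|v_j|\le\|v_{S^c}\|_1,\qquad\|v_{S'}\|_1+|v_i|\le\|v_{S^c}\|_1-|v_i|+|v_j| .$$
Adding these, we obtain
$$\|v_{S'}\|_1\le\|v_{S^c}\|_1-|v_i|\le(1-1/N)\|v_{S^c}\|_1.\tag{6.1}$$

The kernel of $A'$ consists of the vectors $v_{\{j\}^c}$ with $v\in\ker A$. By (6.1), $A'_{S'}$ is injective. Moreover,
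$$v_{S^c}\mapsto-\langle\operatorname{sgn}(x_{S'}),v_{S'}\rangle\qquad(v\in\ker A)$$
is a well-defined linear functional of norm at most $1-1/N$ for the $\ell_1$ norm. By the Hahn–Banach theorem, it is represented by some $c_{S^c}$ with $\|c_{S^c}\|_\infty\le1-1/N$.

The vector $(\operatorname{sgn}(x_{S'}),c_{S^c})$ is orthogonal to $\ker A'$. It is therefore a dual certificate with margin $1/N$ for $x_{\{j\}^c}$ and $A'$. By Theorem 6.1 the scheme returns $x_{\{j\}^c}$. Since $a_j\ne0$, its extension is $x$. ∎

**Remark 6.3.** Without any hypothesis, (1.2) contains the problem of deciding membership in a convex hull: append a row of ones. A strongly polynomial algorithm for all instances would thus give one for linear programming [25]. No such claim is made here.

## 7. Conclusions

The finite convergence results of [1, 13–16] bound the cost of exact recovery independently of the signal under isometry conditions. We have shown that such bounds need only the null space property. For a fixed null space constant, the cost is that of fast Gaussian elimination up to logarithmic factors, and the recovery is stable. For an arbitrary constant, the cost is still strongly polynomial. The results concern exact arithmetic. We have not optimized the numerical constants or the exponent in Theorem 6.2, and we make no claim about floating-point performance.

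## References

1. N. Han, S. Li, Z. Song, H. Wang. The finite steps of convergence of the fast thresholding algorithms with feedbacks. arXiv:1711.02359.
2. S. Li, Y. Liu, T. Mi. Fast thresholding algorithms with feedbacks for sparse signal recovery. Appl. Comput. Harmon. Anal. 37, 2014.
3. S. Foucart, H. Rauhut. A Mathematical Introduction to Compressive Sensing. Birkhäuser, 2013.
4. V. Roulet, N. Boumal, A. d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. arXiv:1506.03295.
5. C. Kümmerle, C. Mayrink Verdun, D. Stöger. Iteratively reweighted least squares for basis pursuit with global linear convergence rate. arXiv:2012.12250.
6. J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian. Semi-random sparse recovery in nearly-linear time. arXiv:2203.04002.
7. M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. J. ACM 68, 2021.
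8. J. van den Brand, Y. T. Lee, A. Sidford, Z. Song. Solving tall dense linear programs in nearly linear time. STOC 2020.
9. É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. 34, 1986.
10. D. Dadush, B. Natura, L. Végh. Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. FOCS 2020.
11. R. Cole, C. Hertrich, Y. Tao, L. Végh. A first order method for linear programming parameterized by circuit imbalance. IPCO 2024.
12. D. Dadush, L. Végh, G. Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820.
13. D. Needell, J. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. Appl. Comput. Harmon. Anal. 26, 2009.
14. W. Dai, O. Milenkovic. Subspace pursuit for compressive sensing signal reconstruction. IEEE Trans. Inform. Theory 55, 2009.
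15. T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. IEEE Trans. Inform. Theory 57, 2011.
16. J.-L. Bouchot, S. Foucart, P. Hitczenko. Hard thresholding pursuit algorithms: number of iterations. Appl. Comput. Harmon. Anal. 41, 2016.
17. J. Cahill, X. Chen, R. Wang. The gap between the null space property and the restricted isometry property. Linear Algebra Appl. 501, 2016.
18. M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. arXiv:1905.11580.
19. K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. J. ACM 59, 2012.
20. A. Juditsky, F. Kılınç Karzan, A. Nemirovski. Randomized first order algorithms with applications to $\ell_1$-minimization. Math. Program. 142, 2013.
21. R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Related Fields 166, 2016.
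22. M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. Inform. Process. Lett. 47, 1993.
23. M. Jurdziński, R. Lazić. Succinct progress measures for solving parity games. LICS 2017.
24. M. Grötschel, L. Lovász, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.
25. J. De Loera, J. Haddock, L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. SIAM J. Comput. 49, 2020.
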